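# THE CRITICAL WEIGHT FOR LASSO-TYPE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For Lasso-type estimators with exponent $\gamma<1$, this paper determines how fast the penalty weights must grow for the zero coefficients to be estimated exactly. The number of irrelevant covariates, and the dependence among them, are unrestricted. Under gaussian errors, the order of the critical weight is an explicit function of the packing numbers of the design. This leads to sharp thresholds, and to an entropy criterion for the validity of the range $n^{\gamma/2}\ll\lambda_n\ll n$ known from fixed dimension.

*Key words and phrases.* Bridge estimator, metric entropy, penalized regression, variable selection.

## 1. INTRODUCTION

Consider the linear model

$$Y=X\beta+\epsilon,$$

where $X$ is a fixed $n\times d$ matrix, and $\epsilon$ has independent and identically distributed coordinates with mean zero and variance $\sigma^2\in(0,\infty)$. Both $d$ and $\beta$ may depend on $n$, and $d$ may exceed $n$. Fix $\gamma\in(0,1)$. Given a weight $\lambda_n>0$, the Lasso-type, or bridge, estimator $\widehat\beta_n$ of Frank and Friedman (1993) is a global minimizer of

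$$H_n(\alpha)=|Y-X\alpha|^2+\lambda_n\sum_{j=1}^d|\alpha_j|^\gamma .$$

Let $\beta^z$ and $\beta^*$ collect the zero and the nonzero coordinates of $\beta$, and split $\widehat\beta_n$ in the same way. Call the estimator *selection consistent* if $\mathbb P\{\widehat\beta^z_n=0\}\to1$.

For fixed $d$, with $X'X/n$ converging to a nonsingular matrix, Knight and Fu (2000) found the $\sqrt n$-asymptotics of $\widehat\beta_n$. In the same setting, Theorem 1 of Radchenko (n.d.) establishes selection consistency whenever $n^{\gamma/2}\ll\lambda_n\ll n$, and describes the limiting behavior of $\widehat\beta_n^*$ throughout this range; see also Radchenko (2008). Masuda and Shimizu (2017) give polynomial bounds on the probability of a false selection in fixed dimension.

Huang, Horowitz and Ma (2008) allow $d$ to grow, subject to $d<n$ and $\lambda_n\gg n^{\gamma/2}d^{1-\gamma/2}$. For $d>n$, Zhang and Zhang (2012) control the error and the sparsity of global minimizers under a "null consistency" condition, which holds for large enough weights of order $n^{\gamma/2}(\log d)^{1-\gamma/2}$. For the Lasso, van de Geer and Lederer (2013) and Hebiri and Lederer (2013) show that designs of small entropy permit smaller weights in prediction bounds. The conditions on the weights in these results are sufficient conditions. The present paper gives necessary conditions that match the sufficient ones.

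Section 2 contains the main result. Project the relevant columns of $X$ out of the irrelevant ones, and let $N_n(\delta)$ be the packing number of the resulting vectors together with the origin. Theorem 1 shows that under gaussian errors, and a condition that separates the relevant columns from the others, the critical weight for selection consistency is of the exact order

$$\sup_{\delta>0}\ \delta^\gamma\,[\log N_n(\delta)]^{1-\gamma/2}.$$

It also gives a sharp threshold, and the exponent of the probability of a false selection. Its part for errors with finite variance contains Radchenko's theorem and the selection result of Huang, Horowitz and Ma.

Section 3 proves the two-sided entropy bound behind Theorem 1. The bound holds for every matrix, and it has no analogue at $\gamma=1$.

Section 4 returns to a fixed vector $\beta^*$. Theorem 3 gives necessary and sufficient entropy conditions for all of Radchenko's weights to work, and for at least one weighting sequence to work. It also shows that the separation condition is nearly necessary. The converse statements about entropy are proved for gaussian errors only.

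Write $|\cdot|$ for the Euclidean norm, and $\rho(u)$ for $\sum_j|u_j|^\gamma$. Note that $\sum_j|u_j|\le\rho(u)^{1/\gamma}$. The symbol $\rightsquigarrow$ stands for convergence in distribution, $a_n\ll b_n$ for $a_n/b_n\to0$, and $a_n\sim b_n$ for $a_n/b_n\to1$. The errors are *subgaussian with parameter* $\bar\sigma$ if $\mathbb E e^{t\epsilon_1}\le e^{\bar\sigma^2t^2/2}$ for all $t$. The subscript $n$ is often dropped inside proofs.

## 2. ARBITRARY DESIGN

Write $X=(Z,W)$, where the $m$ columns of $Z$ correspond to $\beta^z$, and the $k\ge1$ columns of $W$ correspond to $\beta^*$. Let $\mu_n>0$ be the smallest eigenvalue of $W'W$, and put $b_n=\min_j|\beta^*_j|$. The signal is required to satisfy

$$k+\lambda_n\rho(\beta^*)\ll\mu_nb_n^2. \tag{1}$$

If $\beta^*$ is fixed and $\mu_n$ is of order $n$, this is the condition $\lambda_n\ll n$. Let $\Upsilon^*$ have coordinates $\frac\gamma2\,\mathrm{sgn}(\beta_j^*)|\beta_j^*|^{\gamma-1}$.

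Regress $Z$ on $W$:

$$\Theta=(W'W)^{-1}W'Z,\qquad R=Z-W\Theta .$$

Let $r_1,\dots,r_m$ be the columns of $R$, and assume that $s_n=\max_j|r_j|$ is positive. Call a set $\delta$-separated if its distinct points are more than $\delta$ apart. Let $N_n(\delta)$ be the largest size of a $\delta$-separated subset of $T=\{0,r_1,\dots,r_m\}$, and define

$$\mathcal E_n=\sup_{\delta>0}\ \delta^\gamma[\log N_n(\delta)]^{1-\gamma/2}.$$

Because $N_n(\delta)\ge2$ for $\delta<s_n$, and $N_n(\delta)=1$ for $\delta\ge2s_n$,

$$s_n^\gamma(\log2)^{1-\gamma/2}\le\mathcal E_n\le(2s_n)^\gamma(\log d)^{1-\gamma/2}. \tag{2}$$

For $y\in\mathbb R^n$, put

$$\Lambda_n(y)=\sup_{u\ne0}\frac{2y'Ru-|Ru|^2}{\rho(u)},\qquad \lambda_n^c=\big[\mathbb E\,\Lambda_n(\epsilon)^{1/(2-\gamma)}\big]^{2-\gamma}.$$

Thus $\Lambda_n(y)$ is the smallest weight at which zero solves the penalized regression of $y$ on $R$. It is a zero-thresholding function in the sense of Giacobino et al. (2017).

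The interaction between the two groups of columns is measured by

$$\tau_n=\sup_{u\ne0}\frac{\psi(\Theta u)}{\rho(u)+|Ru|^2/\lambda_n},\qquad\text{where}\quad \psi(h)=\sum_{j\le k}\min\big\{|h_j|^\gamma,\ |\beta_j^*|^{\gamma-1}|h_j|\big\}.$$

This quantity is zero if $W'Z=0$, whatever the dependence among the columns of $Z$. Other bounds on it are given at the end of this section and in Section 4. Finally, let

$$\kappa=\frac{2}{2-\gamma}\Big(\frac{2-2\gamma}{2-\gamma}\Big)^{1-\gamma},$$

and let $c_\gamma$ and $C_\gamma$ be the positive constants from Theorem 2 below, which depend only on $\gamma$.

**Theorem 1.** *Suppose that (1) holds and that $\tau=\limsup\tau_n$ is finite. Write $p_n=\mathbb P\{\widehat\beta^z_n=0\}$. If the errors are gaussian, then*

$$c_\gamma\sigma^{2-\gamma}\mathcal E_n\le\lambda_n^c\le C_\gamma\sigma^{2-\gamma}\mathcal E_n,$$

*and the following four statements hold.*

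(i) *If $p_n\to1$, then $\lambda_n\gg s_n^\gamma$ and $\liminf\lambda_n/\lambda_n^c\ge(1+\tau)^{\gamma-2}$.*

(ii) *If $\tau<1$, $\lambda_n\gg s_n^\gamma$ and $\liminf\lambda_n/\lambda_n^c>(1-\tau)^{\gamma-2}$, then $p_n\to1$.*

(iii) *If $\mathcal E_n\gg s_n^\gamma$ and $\limsup\lambda_n/\lambda_n^c<(1+\tau)^{\gamma-2}$, then $p_n\to0$.*

(iv) *Put $\omega_n=[\lambda_n/(\kappa s_n^\gamma)]^{2/(2-\gamma)}$. If $\tau=0$, $\lambda_n\gg\mathcal E_n$ and $\omega_n\ll\mu_nb_n^2$, then $\log(1-p_n)\sim-\omega_n/(2\sigma^2)$.*

*The last two statements do not require gaussian errors.*

(v) *If $\tau<1$ and $\lambda_n\gg s_n^\gamma(\mathrm{rank}\,R)^{1-\gamma/2}$, then $p_n\to1$. For subgaussian errors, (ii) holds with $C_\gamma\bar\sigma^{2-\gamma}\mathcal E_n$ in place of $\lambda_n^c$.*

(vi) *If $p_n\to1$, then with probability tending to one, $\widehat\beta_n^*$ has the signs of $\beta^*$ and*

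$$\widehat\beta_n^*-\beta^*=(W'W)^{-1}\big[W'\epsilon-\lambda_n(I+\Delta_n)\Upsilon^*\big],$$

*where $\Delta_n$ is diagonal and its entries are uniformly $o_p(1)$.*

> **Remark.** Take gaussian errors and $\tau<1$. If $\mathcal E_n=O(s_n^\gamma)$, then selection consistency is equivalent to $\lambda_n\gg s_n^\gamma$. If $\mathcal E_n\gg s_n^\gamma$, then $p_n$ passes from zero to one at weights of order $\mathcal E_n$. When in addition $\tau=0$, the transition takes place at $\lambda_n^c[1+o(1)]$.

*Proof.* The bounds on $\lambda_n^c$ belong to Theorem 2. The proof of that theorem uses only the first step below.

*Step 1: the critical weight is a power of a seminorm.* As in Lemma A of Knight and Fu (2000), differentiation gives

$$\sup_{t\ne0}\frac{2at-t^2}{|t|^\gamma}=\kappa|a|^{2-\gamma},\qquad a\in\mathbb R. \tag{3}$$

Apply this identity on each line through the origin to get

$$\Lambda(y)=\kappa\sup_{Ru\ne0}\frac{|y'Ru|^{2-\gamma}}{|Ru|^{2-2\gamma}\rho(u)}. \tag{4}$$

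Hence $F=\Lambda^{1/(2-\gamma)}$ is a seminorm. Put $L=(\kappa s^\gamma)^{1/(2-\gamma)}$. Let $e$ be the unit vector along a longest column of $R$, and let $\Pi_R$ be the projection onto the column space of $R$. Because $|Ru|^\gamma\le s^\gamma\rho(u)$, formula (4) yields

$$L|y'e|\le F(y)\le L|\Pi_Ry|. \tag{5}$$

In particular, $F$ is $L$-Lipschitz. For gaussian errors, the concentration inequality for Lipschitz functions (Boucheron, Lugosi and Massart 2013, Theorem 5.6) gives

$$\mathbb P\{|F(\epsilon)-\mathbb EF(\epsilon)|\ge\sigma Lt\}\le2e^{-t^2/2},\qquad t>0. \tag{6}$$

One more standard bound is needed. Let $P$ be an orthogonal projection, and let $\xi$ be a standard gaussian vector independent of $\epsilon$. For subgaussian errors,

$$\mathbb E\exp\frac{|P\epsilon|^2}{4\bar\sigma^2}=\mathbb E\exp\frac{\xi'P\epsilon}{\sqrt2\,\bar\sigma}\le\mathbb E\exp\frac{|P\xi|^2}{4}=2^{(\mathrm{rank}\,P)/2}. \tag{7}$$

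*Step 2: removal of the signal.* Put $G(u)=|Ru|^2+\lambda\rho(u)$ and $J_n=F(\epsilon)/\lambda^{1/(2-\gamma)}$. For $a>0$, the inequality $J_n\le a$ is equivalent to $\Lambda(\epsilon/a)\le\lambda$, and hence to $2\epsilon'Ru\le aG(u)$ for all $u$. Therefore

$$J_n=\sup_{u\ne0}\frac{2\epsilon'Ru}{G(u)}.$$

Let $\Pi$ be the projection onto the column space of $W$, and let $\widetilde\beta=(W'W)^{-1}W'Y$. For $\alpha=(u,v)$, the residual has the orthogonal decomposition

$$Y-X\alpha=[(I-\Pi)\epsilon-Ru]+W(\widetilde\beta-v-\Theta u).$$

Substitute $c=v+\Theta u$, and define

$$g(h)=\min_c\big\{|W(c-\widetilde\beta)|^2+\lambda\rho(c-h)\big\}.$$

Then

$$D(u):=\min_vH_n(u,v)-\min_vH_n(0,v)=G(u)-2\epsilon'Ru+g(\Theta u)-g(0). \tag{8}$$

Fix $\zeta\in(0,1/2]$, and let $\Omega_n=\{|\Pi\epsilon|\le\zeta\mu^{1/2}b/2\}$. Since $\mathbb E|\Pi\epsilon|^2=k\sigma^2$, condition (1) implies $\mathbb P\,\Omega_n\to1$. Work on $\Omega_n$, with $n$ so large that $2\lambda\rho(\beta^*)\le\zeta^2\mu b^2/4$. Then $|\widetilde\beta-\beta^*|\le\zeta b/2$, which gives $\rho(\widetilde\beta)\le2\rho(\beta^*)$. Consequently, every point of the set

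$$\mathcal C=\{c:\ |W(c-\widetilde\beta)|^2\le\lambda\rho(\widetilde\beta)\}$$

satisfies $|c-\beta^*|\le\zeta b$.

For scalars $c\ne0$ and $h$,

$$\big||c-h|^\gamma-|c|^\gamma\big|\le\min\{|h|^\gamma,\ |c|^{\gamma-1}|h|\}.$$

The first bound is subadditivity, and the second follows from $|t^\gamma-1|\le|t-1|$ for $t\ge0$. Thus

$$|\rho(c-h)-\rho(c)|\le\psi(h)/(1-\zeta)\qquad\text{for all }c\in\mathcal C,\ h\in\mathbb R^k.$$

Because $g(0)\le\lambda\rho(\widetilde\beta)$, a minimizer in the definition of $g(0)$ lies in $\mathcal C$. Use it as a candidate for $g(h)$ to get $g(h)-g(0)\le\lambda\psi(h)/(1-\zeta)$. If $g(h)<g(0)$, then a minimizer for $g(h)$ also lies in $\mathcal C$. Use it as a candidate for $g(0)$ to get the same bound on $g(0)-g(h)$. With $t_n=\tau_n/(1-\zeta)$, it follows that $|g(\Theta u)-g(0)|\le t_nG(u)$ for all $u$.

By (8), the function $D$ is positive away from zero if $J_n<1-t_n$, and it takes a negative value if $J_n>1+t_n$. Hence, on $\Omega_n$ and for every choice of the global minimizer,

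$$J_n<1-t_n\ \Longrightarrow\ \widehat\beta_n^z=0,\qquad J_n>1+t_n\ \Longrightarrow\ \widehat\beta_n^z\ne0. \tag{9}$$

As $\zeta$ can be taken arbitrarily small, for each $\eta>0$,

$$\mathbb P\{J_n<1-\tau-\eta\}-o(1)\le p_n\le\mathbb P\{J_n\le1+\tau+\eta\}+o(1). \tag{10}$$

*Step 3: gaussian errors.* Note that $\mathbb EJ_n=(\lambda_n^c/\lambda_n)^{1/(2-\gamma)}$. Bounds (5) and (6) become

$$J_n\ge\omega_n^{-1/2}|\epsilon'e|,\qquad J_n=\mathbb EJ_n+O_p(\omega_n^{-1/2}), \tag{11}$$

where $\epsilon'e$ has the $N(0,\sigma^2)$ distribution.

If $p_n\to1$, then (10) gives $\mathbb P\{J_n>1+\tau+\eta\}\to0$ for each $\eta>0$. The first relation in (11) forces $\omega_n\to\infty$, which means $\lambda_n\gg s_n^\gamma$. The second then gives $\limsup\mathbb EJ_n\le1+\tau$. This proves (i).

Under the conditions of (ii), $J_n=\mathbb EJ_n+o_p(1)$ and $\limsup\mathbb EJ_n<1-\tau$. Under those of (iii), the lower bound on $\lambda_n^c$ gives $\mathbb EJ_n\gg\omega_n^{-1/2}$. Hence $J_n/\mathbb EJ_n\to1$ in probability, while $\liminf\mathbb EJ_n>1+\tau$. Both claims follow from (10).

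For (iv), take $\zeta=1/2$. Then $t_n\to0$ and $\mathbb EJ_n\to0$, and $\omega_n\to\infty$ by (2). Bound (7) gives

$$\mathbb P\,\Omega_n^c\le2^{k/2}\exp\{-\mu b^2/(64\sigma^2)\}.$$

This is $o(e^{-M\omega_n})$ for every $M$, because $k+\omega_n\ll\mu b^2$. By (9) and (6),

$$1-p_n\le\mathbb P\,\Omega_n^c+\mathbb P\{J_n\ge1-t_n\}\le\exp\{-[1+o(1)]\,\omega_n/(2\sigma^2)\}.$$

The variable $\epsilon'e$ is independent of $\Pi\epsilon$, so (9) and (11) give

$$1-p_n\ge\mathbb P\,\Omega_n\cdot\mathbb P\{|\epsilon'e|>(1+t_n)\omega_n^{1/2}\}=\exp\{-[1+o(1)]\,\omega_n/(2\sigma^2)\}.$$

*Step 4: general errors.* By (5), $\mathbb EJ_n^2\le\sigma^2(\mathrm{rank}\,R)/\omega_n$. Together with (10), this proves the first claim in (v).

For the second claim, choose $a\in(0,1-\tau)$ so that $B_n=a^{2-\gamma}\lambda_n/(C_\gamma\bar\sigma^{2-\gamma})$ is at least $\mathcal E_n$ for large $n$. Since $B_n\gg s_n^\gamma$, Theorem 2(i) gives $\mathbb P\{J_n>a\}\to0$. Apply (10).

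On the event $\Omega_n\cap\{\widehat\beta_n^z=0\}$, the vector $\widehat\beta_n^*$ is a minimizer for $g(0)$, and so it lies in $\mathcal C$. If $p_n\to1$, it follows that $\max_j|\widehat\beta^*_{nj}/\beta_j^*-1|=o_p(1)$. The criterion is then differentiable in the last $k$ coordinates at the minimizer. Its stationarity equation is the formula in (vi), and the entries of $\Delta_n$ are $|\widehat\beta^*_{nj}/\beta_j^*|^{\gamma-1}-1$. □

The condition on $\tau_n$ follows from a restricted eigenvalue bound of the type used by Bickel, Ritov and Tsybakov (2009) and, for the present penalty, by Hu et al. (2017). Suppose that the columns of $Z$ have length $O(\mu_n^{1/2})$, and that

$$|Zu+Wv|\ge\nu_n|v|\qquad\text{whenever}\quad\rho(u)\le M_n\rho(v).$$

Take $v=-\Theta u$, so that $Zu+Wv=Ru$. If $\rho(u)>M_n\rho(v)$, then $\psi(v)\le\rho(u)/M_n$. Otherwise $|v|\le|Ru|/\nu_n$. In either case, $|v|\le\mu_n^{-1/2}|Zu|=O(\rho(u)^{1/\gamma})$.

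Take the geometric mean of the two bounds on $|v|$, with exponents $2\theta$ and $1-2\theta$, where $\theta=(1-\gamma)/(2-\gamma)$. Then use $\psi(v)\le k^{1/2}b_n^{\gamma-1}|v|$ and $x^\theta y^{1-\theta}\le x+y$ to get

$$\tau_n\le\max\Big\{M_n^{-1},\ O\big(k^{1/2}b_n^{\gamma-1}(\lambda_n/\nu_n^2)^{\theta}\big)\Big\}. \tag{12}$$

For $\nu_n^2$ of order $n$, and weights of order at most $n^{\gamma/2}(\log d)^{1-\gamma/2}$, the second term vanishes as soon as $k^{1/(1-\gamma)}\log d\ll nb_n^2$.

Bound (12) also covers the setting of Huang, Horowitz and Ma (2008). They take columns of length $n^{1/2}$, an eigenvalue $\mu_n$ of order $n$, and nonzero coefficients bounded away from zero and infinity. With $\phi_n\le1$ denoting the smallest eigenvalue of $X'X/n$, they require

$$d+\lambda_nk\ll n\phi_n,\qquad\lambda_n\ll(n/k)^{1/2},\qquad\lambda_n\phi_n^{2-\gamma}\gg n^{\gamma/2}d^{1-\gamma/2}.$$

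The first condition implies (1). Apply (12) with $M_n=\infty$ and $\nu_n^2=n\phi_n$. The third condition and $\phi_n^{\gamma-1}\le\phi_n^{\gamma-2}$ give $\tau_n=o(\lambda_nn^{-1/2})$, which tends to zero by the second. The third condition also implies the requirement on $\lambda_n$ in Theorem 1(v).

## 3. PURE NOISE

In this section $n$ is fixed, and $R$ is any nonzero $n\times m$ matrix. The quantities $s$, $T$, $N$, $\mathcal E$, $\Lambda$ and $\lambda^c$ are defined from $R$ as before.

**Theorem 2.** *There are positive constants $c_\gamma$ and $C_\gamma$, depending only on $\gamma$, with the following properties.*

(i) *If the errors are subgaussian with parameter $\bar\sigma$, then for every $B\ge\mathcal E$,*

$$\mathbb P\{\Lambda(\epsilon)>C_\gamma\bar\sigma^{2-\gamma}B\}\le2\exp\{-3(B/s^\gamma)^{2/(2-\gamma)}\}.$$

(ii) *If the errors are gaussian, then $c_\gamma\sigma^{2-\gamma}\mathcal E\le\lambda^c\le C_\gamma\sigma^{2-\gamma}\mathcal E$.*

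> **Remark.** The restriction $\gamma<1$ is essential. At $\gamma=1$, one has $\Lambda(\epsilon)=2\max_j|\epsilon'r_j|$, and (ii) would say that Sudakov's lower bound for a gaussian supremum can always be reversed. That is false, and a two-sided bound requires majorizing measures (Talagrand 1987).

The upper bound combines three known devices: chaining, a weighted union bound over subspaces as in Birgé and Massart (2001), and Maurey's random sampling argument (Pisier 1981). The last of these takes the following form, which is closely related to the continuous relaxation of the $\ell_0$ penalty studied by Soubies, Blanc-Féraud and Aubert (2015).

**Lemma.** *Let $\{a_i\}$ be a finite family of vectors, let $\{c_i\}$ be positive numbers, and let $\Pi_I$ be the projection onto the span of $\{a_i:i\in I\}$. Suppose that $|\Pi_Iy|^2\le\sum_{i\in I}c_i$ for every index set $I$. Then each linear combination $v=\sum_iw_ia_i$ satisfies*

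$$2y'v-|v|^2\le\sum_i\min\big\{c_i,\ 2c_i^{1/2}|w_ia_i|\big\}.$$

*Proof.* Discard the indices with $w_ia_i=0$. Put each remaining index in a random set $I$, independently, with probability $q_i=\min\{1,|w_ia_i|/c_i^{1/2}\}$. The vector $V=\sum_{i\in I}w_ia_i/q_i$ has mean $v$, and

$$\mathbb E|V|^2=|v|^2+\sum_i|w_ia_i|^2(q_i^{-1}-1).$$

Because $V$ lies in the range of $\Pi_I$, we have $2y'V-|V|^2\le|\Pi_Iy|^2\le\sum_{i\in I}c_i$. Take expectations:

$$2y'v-|v|^2\le\sum_i\big[q_ic_i+|w_ia_i|^2(q_i^{-1}-1)\big].$$

The $i$th summand equals $c_i$ if $|w_ia_i|\ge c_i^{1/2}$, and equals $2c_i^{1/2}|w_ia_i|-|w_ia_i|^2$ otherwise. In both cases it is at most the stated minimum. □

*Proof of Theorem 2.* By homogeneity of $\Lambda$, assume that $\bar\sigma=1$ in (i) and that $\sigma=1$ in (ii). Put

$$q=\frac{2-\gamma}{2\gamma},\qquad\omega=(B/s^\gamma)^{2/(2-\gamma)},\qquad\delta_l=s\,2^{-lq}\quad(l\ge0).$$

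The first inequality in (2) gives $\omega\ge\log2$. The definition of $\mathcal E$ gives $\log N(\delta_l)\le\omega2^l$.

Let $T_0=\{0\}$, and for $l\ge1$ let $T_l$ be a maximal $\delta_l$-separated subset of $T$. For each $r\in T$, let $\pi_l(r)$ be a nearest point of $T_l$, so that $|r-\pi_l(r)|\le\delta_l$. Since $T$ is finite, $T_{l_0}=T$ for some $l_0$. For $1\le l\le l_0$, define the set of links

$$A_l=\{\pi_l(r)-\pi_{l-1}(r):\ r\in T\}.$$

It has at most $\exp(3\omega2^{l-1})$ elements, each of length at most $2\delta_{l-1}$.

Take the disjoint union of the sets $A_l$ as the family in the Lemma, and give each element of $A_l$ the cost $12\omega2^l$. By (7) and Markov's inequality, the hypothesis of the Lemma fails at $y=\epsilon$ with probability at most

$$\sum_{I\ne\emptyset}\prod_{i\in I}\sqrt2\,e^{-c_i/4}\le\exp\Big(\sqrt2\sum_{l\ge1}e^{-3\omega2^{l-1}}\Big)-1\le\exp\Big(\frac{8\sqrt2}{7}\,e^{-3\omega}\Big)-1\le2e^{-3\omega}.$$

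The last two steps use $e^{-3\omega}\le1/8$.

Suppose now that the hypothesis holds. Each column $r_j$ is the sum of its links, so $Ru$ is a linear combination of links. For each $c>0$, the function $t\mapsto\min\{c,2c^{1/2}t\}$ is nondecreasing and subadditive on $[0,\infty)$. Links shared by several columns can therefore be counted separately for each column, and the Lemma gives

$$
\begin{aligned}
2\epsilon'Ru-|Ru|^2&\le\sum_j\sum_{l\ge1}\min\big\{12\omega2^l,\ 4(12\omega2^l)^{1/2}\delta_{l-1}|u_j|\big\}\\
&=12\omega\sum_j\sum_{l\ge1}\min\big\{2^l,\ y_j2^{-l(1-\gamma)/\gamma}\big\},
\end{aligned}
$$

where $y_j=2^{q+2}s|u_j|(12\omega)^{-1/2}$.

Split the inner sum according to whether $2^l\le y_j^\gamma$. Bound the terms in the first part by $2^l$, and those in the second part by $y_j2^{-l(1-\gamma)/\gamma}$. Both series are geometric, and the second converges because $\gamma<1$. The inner sum is thus at most $S_\gamma y_j^\gamma$, where

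$$S_\gamma=2+(1-2^{1-1/\gamma})^{-1}.$$

Since $\omega^{1-\gamma/2}s^\gamma=B$, conclude that for all $u$,

$$2\epsilon'Ru-|Ru|^2\le12^{1-\gamma/2}\,2^{1+3\gamma/2}S_\gamma B\rho(u)\le24S_\gamma B\rho(u).$$

This proves (i) with the constant $24S_\gamma$, and hence with $C_\gamma=48S_\gamma$.

For the upper bound in (ii), put $F_0=(24S_\gamma\mathcal E)^{1/(2-\gamma)}$, and take $B=t^{2-\gamma}\mathcal E$ with $t\ge1$. Then $\mathbb P\{F(\epsilon)>tF_0\}\le2\cdot8^{-t^2}$. Integration gives $\mathbb EF(\epsilon)\le1.2F_0$, so $\lambda^c\le C_\gamma\mathcal E$.

For the lower bound, choose $\delta$ with $\delta^\gamma[\log N(\delta)]^{1-\gamma/2}\ge\mathcal E/2$, and put $a=4^{1/\gamma}$. The definition of $\mathcal E$, applied at the scale $a\delta$, gives

$$\log N(a\delta)\le\tfrac12\log N(\delta).$$

Hence $T$ is covered by at most $N(\delta)^{1/2}$ balls of radius $a\delta$ with centers in $T$. One of them, with center $r$, contains $\delta$-separated points $v_1,\dots,v_M$ of $T$ with $M\ge N(\delta)^{1/2}$.

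Each difference $v_i-r$ has length at most $a\delta$, and has the form $Ru$ with $\rho(u)\le2$. By (4),

$$F(\epsilon)\ge\big[\tfrac\kappa2(a\delta)^{2\gamma-2}\big]^{1/(2-\gamma)}\max_{i\le M}\epsilon'(v_i-r).$$

Sudakov's inequality (Boucheron, Lugosi and Massart 2013, Theorem 13.4) states that, for $M$ points that are $\delta$-separated, the expectation of this maximum is at least $c_0\delta(\log M)^{1/2}$, with a universal constant $c_0>0$. Therefore

$$\lambda^c\ge\tfrac\kappa2\,a^{2\gamma-2}(c_0/\sqrt2)^{2-\gamma}\,\delta^\gamma[\log N(\delta)]^{1-\gamma/2}\ge c_\gamma\mathcal E.\qquad\square$$

## 4. FIXED SIGNAL

From now on, $k$ and $\beta^*$ are fixed, $W'W/n$ converges to a nonsingular matrix $A$, and the columns of $Z$ have length at most $K\sqrt n$ for a constant $K$. The number of these columns remains arbitrary. Define

$$\tau^*=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\tau_n^*(\eta),\qquad\tau_n^*(\eta)=\sup\{\rho(\Theta u):\ \rho(u)=1,\ |Ru|^2\le\eta n\},$$

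where an empty supremum is zero. This constant depends on neither $\beta^*$ nor $\lambda_n$. The condition $\tau^*<1$ is an asymptotic form of the null space property from noiseless sparse recovery (Gribonval and Nielsen 2003).

**Theorem 3.** *Consider weighting sequences with $\lambda_n\ll n$. In (i) and (ii), assume that the errors are gaussian and that $\tau^*<1$.*

(i) *The estimator is selection consistent for every sequence with $n^{\gamma/2}\ll\lambda_n\ll n$ if and only if, for some constant $C$,*

$$\log N_n(\delta\sqrt n)\le C\delta^{-2\gamma/(2-\gamma)}\qquad\text{for all }n\text{ and all }\delta>0.$$

(ii) *The estimator is selection consistent for at least one sequence if and only if $n^{-1}\log N_n(\delta\sqrt n)\to0$ for every $\delta>0$.*

(iii) *If $\tau^*>1$, then selection consistency fails for some $\beta^*$ and some sequence with $n^{\gamma/2}\ll\lambda_n\ll n$.*

(iv) *Suppose that the estimator is selection consistent, and that the rows of $W$ have length uniformly $o(\sqrt n)$. Let $V$ have the $N(0,\sigma^2A)$ distribution. If $\lambda_nn^{-1/2}\to\lambda_0\in[0,\infty)$, then*

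$$n^{1/2}(\widehat\beta_n^*-\beta^*)\rightsquigarrow A^{-1}[V-\lambda_0\Upsilon^*].$$

*If $\lambda_n\gg n^{1/2}$, then $n\lambda_n^{-1}(\widehat\beta_n^*-\beta^*)\to-A^{-1}\Upsilon^*$ in probability.*

> **Remark.** The limits in (iv) are those of Radchenko's theorem, except that the minus sign in the last one is missing there. The boundary case $\tau^*=1$ is not decided here.

*Proof.* Condition (1) holds because $\lambda_n\ll n$. The columns of $\Theta$ have length at most $K(n/\mu_n)^{1/2}=O(1)$. Hence $\tau^*$ is finite, and $\psi(\Theta u)\le K_1\rho(u)^{1/\gamma}$ for a constant $K_1$.

First we show that $\tau\le\tau^*$. Fix $\eta>0$, and write $t=\rho(u)^{1/\gamma}$. If $|Ru|^2\le\eta nt^2$, then $\psi(\Theta u)\le\rho(\Theta u)\le\tau_n^*(\eta)\rho(u)$. Otherwise, with $\theta=(1-\gamma)/(2-\gamma)$,

$$\rho(u)+|Ru|^2/\lambda_n\ge t^\gamma+t^2\eta n/\lambda_n\ge t(\eta n/\lambda_n)^\theta.$$

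Thus $\tau_n\le\max\{\tau_n^*(\eta),\ K_1(\lambda_n/\eta n)^\theta\}$. Let $n\to\infty$, and then let $\eta\downarrow0$.

The entropy condition in (i) says that $\mathcal E_n=O(n^{\gamma/2})$. If it holds, then (2) and Theorem 1(ii) give selection consistency for every sequence in the stated range. If it fails, then $e_n=\mathcal E_nn^{-\gamma/2}$ tends to infinity along a subsequence. Take $\lambda_n=n^{\gamma/2}\min\{e_n^{1/2},\log n\}$ on that subsequence, and $\lambda_n=n^{\gamma/2}\log n$ elsewhere. These weights lie in the stated range and satisfy $\liminf\lambda_n/\mathcal E_n=0$. Theorem 1(i) rules out selection consistency.

By (2) and parts (i) and (ii) of Theorem 1, a sequence as in (ii) exists if and only if $\mathcal E_n\ll n$. Now

$$\mathcal E_n/n=\sup_{0<\delta\le2K}\delta^\gamma\big[n^{-1}\log N_n(\delta\sqrt n)\big]^{1-\gamma/2},$$

so $\mathcal E_n\ll n$ implies the entropy condition in (ii). Conversely, assume that condition. A comparison of volumes gives $n^{-1}\log N_n(\delta\sqrt n)\le\log(1+2K/\delta)$. The supremum over $\delta\le\delta_0$ is therefore small, uniformly in $n$, when $\delta_0$ is small. The supremum over $\delta>\delta_0$ tends to zero, because $N_n$ is nonincreasing.

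For (iii), pass to a subsequence and choose vectors $u_n$ with

$$\rho(u_n)=1,\qquad|Ru_n|^2\ll n,\qquad\Theta u_n\to h,\qquad\rho(h)>1.$$

Set $\beta_j^*=h_j$ if $h_j\ne0$, and $\beta_j^*=1$ otherwise. Then $\rho(\beta^*-h)=\rho(\beta^*)-\rho(h)$. Choose weights in the stated range with $\lambda_n\gg|Ru_n|^2$ along the subsequence. By Step 2 of the proof of Theorem 1, a minimizer $c_n$ for $g(0)$ converges to $\beta^*$ in probability. Use $c_n$ as a candidate for $g(\Theta u_n)$ in (8), and note that $\epsilon'Ru_n=O_p(|Ru_n|)$:

$$D(u_n)\le|Ru_n|^2-2\epsilon'Ru_n+\lambda_n\big[1+\rho(c_n-\Theta u_n)-\rho(c_n)\big]=\lambda_n\big[1-\rho(h)+o_p(1)\big].$$

Hence $p_n\to0$ along the subsequence.

Part (iv) follows from Theorem 1(vi), because $n^{-1/2}W'\epsilon\rightsquigarrow V$ by Lindeberg's theorem. □

Suppose that $d$ is fixed and that $X'X/n$ has a nonsingular limit. Then $|Ru|^2=|X(u,-\Theta u)|^2$ is at least a constant multiple of $n$ on the set $\{\rho(u)=1\}$, so $\tau^*=0$. Also $s_n=O(n^{1/2})$, and the rank of $R$ is bounded. Theorems 1(v) and 3(iv) thus recover Radchenko's theorem under its original assumptions on the errors. The two examples below, both with gaussian errors, lie outside that setting.

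**Example 1.** Let $W$ be the single column with entries $(-1)^i$. For $j=1,\dots,n$, let the $j$th column $z_j$ of $Z$ be the indicator of $\{i\le j\}$, so that the model contains every possible spurious change point and $d=n+1$. The entries of $\Theta$ are at most $1/n$ in absolute value, and hence $\tau^*=0$.

With $z_0=0$, we have $|z_j-z_l|^2=|j-l|$. Projections do not increase distances, so $N_n(\delta\sqrt n)\le1+\delta^{-2}$. By Theorem 3(i), every sequence with $n^{\gamma/2}\ll\lambda_n\ll n$ gives selection consistency. No logarithmic factor is needed, although $X'X$ is singular.

**Example 2.** Suppose that $W'Z=0$ and $m\to\infty$, and that $Z'Z/n$ has ones on the diagonal and a fixed number $a\in[0,1)$ elsewhere. Then $\tau_n=0$ and $R=Z$, and $\mathcal E_n$ is of order $n^{\gamma/2}(\log m)^{1-\gamma/2}$.

Let $\xi_0,\dots,\xi_m$ be independent $N(0,\sigma^2)$ variables. As a process in $u$, the quantity $2\epsilon'Ru-|Ru|^2$ has the same distribution as

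$$\sum_{j=0}^m(2\xi_jt_j-t_j^2),\qquad t_0=(na)^{1/2}\sum_{j\ge1}u_j,\quad t_j=[n(1-a)]^{1/2}u_j\ \ (j\ge1).$$

In this representation, apply (3) to each term to get

$$\Lambda_n\le\kappa n^{\gamma/2}\Big[|\xi_0|^{2-\gamma}+(1-a)^{\gamma/2}\max_{j\ge1}|\xi_j|^{2-\gamma}\Big].$$

For a lower bound, give $u$ two opposite nonzero entries, placed at the largest and the smallest of $\xi_1,\dots,\xi_m$. Then $t_0=0$, and (3) gives

$$\Lambda_n\ge\kappa[n(1-a)]^{\gamma/2}\Big[\tfrac12\big(\max_{j\ge1}\xi_j-\min_{j\ge1}\xi_j\big)\Big]^{2-\gamma}.$$

The ratio of the two bounds tends to one in probability. By (6), the sharp threshold in Theorem 1 is

$$\lambda_n^c\sim\kappa\,[n(1-a)]^{\gamma/2}\,(2\sigma^2\log m)^{1-\gamma/2}.$$

Restricting (4) to single columns gives a value that is smaller by the factor $(1-a)^{1-\gamma}$. Thus, for $a>0$, a weight that keeps out each irrelevant covariate individually can still let in a pair of them.

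## REFERENCES

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Birgé, L. and P. Massart (2001). Gaussian model selection. *Journal of the European Mathematical Society 3*, 203–268.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Frank, I. and J. Friedman (1993). A statistical view of some chemometrics regression tools (with discussion). *Technometrics 35*, 109–148.

Giacobino, C., S. Sardy, J. Diaz-Rodriguez, and N. Hengartner (2017). Quantile universal threshold. *Electronic Journal of Statistics 11*, 4701–4722.

Gribonval, R. and M. Nielsen (2003). Sparse representations in unions of bases. *IEEE Transactions on Information Theory 49*, 3320–3325.

Hebiri, M. and J. Lederer (2013). How correlations influence Lasso prediction. *IEEE Transactions on Information Theory 59*, 1846–1854.

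Hu, Y., C. Li, K. Meng, J. Qin, and X. Yang (2017). Group sparse optimization via $\ell_{p,q}$ regularization. *Journal of Machine Learning Research 18*(30), 1–52.

Huang, J., J. L. Horowitz, and S. Ma (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Annals of Statistics 36*, 587–613.

Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. *Annals of Statistics 28*, 1356–1378.

Masuda, H. and Y. Shimizu (2017). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. *Mathematical Methods of Statistics 26*, 81–110.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé 5.

Radchenko, P. (n.d.). Reweighting the Lasso. Manuscript, University of Chicago.

Radchenko, P. (2008). Mixed-rates asymptotics. *Annals of Statistics 36*, 287–309.

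Soubies, E., L. Blanc-Féraud, and G. Aubert (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences 8*, 1607–1639.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica 159*, 99–149.

van de Geer, S. and J. Lederer (2013). The Lasso, correlated design, and improved oracle inequalities. *IMS Collections 9*, 303–316.

Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science 27*, 576–593.
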